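# Which Tail Index Does a Tail-Adaptive Flow Learn? The Exact Limit for One Spline Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-adaptive normalizing flows train the degrees of freedom of a Student base together with the flow, in the hope that maximum likelihood finds the tail index of the data. We determine what it finds for a univariate rational-quadratic spline flow with learnable knots and a smooth, non-degenerate target with power tails. Suppose that the number of bins $K$ tends to infinity with $K^7(\log n)^2/n\to0$, where $n$ is the sample size. Then the learned degrees of freedom converge to the set of minimizers of an explicit integral over the whole density. The fitted density is consistent, yet every value in the search range can be the limit, whatever the true index is. Under a second-order tail condition with exponent $\rho$ and a simple-zero condition, the true index is a strict local minimizer if $\rho>2/5$, and training is inconsistent if $1/5<\rho<2/5$. Keeping the most extreme observations outside the spline restores consistency, and the critical number of such observations has order $n/K^6$. The population result extends to one autoregressive layer for location-scale targets, and a univariate counterexample works at every fixed depth.

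## 1 Introduction

A generative model of floods or financial losses is most needed for events larger than any on record. How often it produces them is governed by its tail index. A model with the wrong index misjudges extreme quantiles by an unbounded factor, however well it fits the data.

Lipschitz normalizing flows cannot turn light tails into heavy ones, which led Jaini et al. (2020) to a Student base with trainable degrees of freedom. Laszkiewicz et al. (2022) and Liang et al. (2022) gave each coordinate its own parameter. The theory in these papers, and in recent work such as Tam et al. (2026), concerns the tails that a flow *can represent*. It does not say which tails a *trained* flow has.

Laszkiewicz et al. (2022) point out that maximum likelihood in a fixed parametric model gives a biased tail index. They offer two designs: mTAF starts from a separate tail estimate, while gTAF relies on joint training. Hickling and Prangle (2024) ask whether tail parameters should be fixed or learned, and their experiments point in both directions. The underlying question is whether the bias disappears once the flow is flexible enough to fit the density. To our knowledge, it has been open even in one dimension.

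**Contributions.** We answer this question for one rational-quadratic spline layer, the building block of the experiments of Laszkiewicz et al. (2022). The target is univariate, smooth and non-degenerate (Assumptions 2.1 and 3.1), and the number of bins grows as in (4).

First, we identify the limit of the learned degrees of freedom (Theorem 3.2). Second, we show that any value can be the limit for any true index (Theorem 3.3). Third, we find that the true index stops being a local optimum when a second-order exponent falls below $2/5$, and that half the true index is a second special value (Theorem 3.4). Fourth, we give a constraint that makes joint training consistent, together with its critical size (Theorem 3.5). Lastly, we treat one autoregressive layer for location-scale targets at the population level, and give a univariate counterexample for every fixed depth.

**Notational Conventions.** Bold letters denote random variables. The target $\mathbf x$ has density $p$ and distribution function $F$. The standard Student law with $\nu$ degrees of freedom has density $q_\nu$ and distribution function $F_\nu$. The parameter $\nu$ ranges over a fixed compact interval $I\subset(0,\infty)$. We put $\langle x\rangle=1+|x|$ and $\bar\pi(X)=\mathbb P(|\mathbf x|>X)$. We write $\pi(x)=1-F(x)$ for $x>0$ and $\pi(x)=F(x)$ for $x<0$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $K$.

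## 2 Background

In this section, we describe the targets, the flows and the estimator.

### 2.1 Heavy-tailed Distributions

A variable has tail index $\alpha$ if its absolute moments are finite below order $\alpha$ and infinite above it. We use a smooth form of regular variation.

**Assumption 2.1 (Smooth Power Tails).** The density $p$ is positive and $C^3$ on $\mathbb R$. For some $\alpha\in(0,\infty)$, both functions $\lambda_\pm(t)=-\log\mathbb P(\pm\mathbf x>e^t)$ satisfy
$$\lambda_\pm'(t)\to\alpha,\qquad \lambda_\pm^{(k)}(t)\to0\quad(k=2,3,4)\qquad\text{as }t\to\infty .$$

Finite mixtures of shifted and scaled Student laws are examples. On this class, $\alpha$ is estimated consistently by the Hill estimator (Hill, 1975; Mason, 1982). Any failure below is therefore a failure of the training method.

The closest earlier results that we know are Bayesian. Li et al. (2019) show that common kernel mixture priors are inconsistent for the tail index. Tokdar et al. (2024) obtain consistency by combining a parametric heavy-tailed distribution function with a Gaussian process prior. Neither covers maximum likelihood for flows.

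### 2.2 Normalizing Flows

We parameterize a flow by its normalizing map $S$, from data to noise. With a Student base, its density is
$$f_{S,\nu}(x)=q_\nu(S(x))\,S'(x).$$
Neural spline flows (Durkan et al., 2019) build $S$ from the pieces of Gregory and Delbourgo (1982).

**Definition 2.2 (Spline Layer).** Take knots $x_0<\dots<x_K$, values $y_0<\dots<y_K$ and slopes $d_0,\dots,d_K>0$. On the bin $[x_{k-1},x_k]$ of length $h$, put $\xi=(x-x_{k-1})/h$ and
$$S(x)=y_{k-1}+(y_k-y_{k-1})\,g_{a,b}(\xi),\qquad g_{a,b}(\xi)=\frac{\xi+a\xi(1-\xi)}{1+(a+b)\xi(1-\xi)} .\tag{1}$$
Here $1+a$ and $1+b$ are the ratios of $d_{k-1}$ and $d_k$ to $(y_k-y_{k-1})/h$. Outside $[x_0,x_K]$, continue $S$ affinely with slopes $d_0$ and $d_K$. We denote the resulting class of increasing $C^1$ bijections by $\mathcal S_K$.

**Tail-Adaptive Flows.** Since $S$ is eventually affine, $f_{S,\nu}$ has tail index exactly $\nu$. Given independent observations $\mathbf x^{(1)},\dots,\mathbf x^{(n)}$ from $p$, joint training returns
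$$(\hat S_n,\hat\nu_n)\in\operatorname*{arg\,max}_{S\in\mathcal S_K,\ \nu\in I}\ \sum_{i=1}^n\log f_{S,\nu}(\mathbf x^{(i)}).\tag{2}$$
We write $\hat f_n$ for the fitted density. To keep the likelihood bounded, the maximum is always taken under the weak constraints
$$|x_k|,\ |y_k|,\ d_k\le M,\qquad x_k-x_{k-1},\ y_k-y_{k-1},\ d_k\ge 1/M,\qquad M=n^{\log n}.\tag{3}$$
Unless stated otherwise, $K=K_n$ satisfies
$$K\to\infty,\qquad K^7(\log n)^2/n\to0 .\tag{4}$$

## 3 Learning the Tail Behavior with Maximum Likelihood

In Section 3.1, we compute the limit of $\hat\nu_n$, and in Section 3.2 we compare it with $\alpha$. Section 3.3 presents a consistent modification. Section 3.4 treats autoregressive and deep flows.

### 3.1 The Limit of the learned Degrees of Freedom

For every $\nu$, the map $S_\nu=F_\nu^{-1}\circ F$ represents the target exactly. Likelihood must therefore choose $\nu$ by how well a spline can imitate $S_\nu$. The relevant quantities are
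$$e_\nu=\frac{S_\nu''''}{S_\nu'}-2\,\frac{S_\nu''\,S_\nu'''}{(S_\nu')^2},\qquad J(\nu)=\int_{\mathbb R}p(x)^{1/7}\,|e_\nu(x)|^{2/7}\,dx .\tag{5}$$
Under Assumption 2.1, $J$ is finite and continuous (Section A.1). Let $\mathcal M$ be its set of minimizers on $I$.

**Assumption 3.1 (Non-Degeneracy).** If, for some $\nu\in I$, the map $S_\nu$ agrees on an interval with a ratio of polynomials of degree at most two, then $e_\nu$ vanishes on that interval.

This holds for every positive real-analytic density, as we show in Section A.3.

**Theorem 3.2 (What Likelihood Learns).** *Let Assumptions 2.1 and 3.1 hold.*

*(i) Uniformly in $\nu\in I$,*
$$\lim_{K\to\infty}K^6\inf_{S\in\mathcal S_K}\operatorname{KL}(p\,\|\,f_{S,\nu})=\frac{J(\nu)^7}{60480}.$$

*(ii) Under (4), $\operatorname{dist}(\hat\nu_n,\mathcal M)\to0$ in probability, and $\int(\hat f_n^{1/2}-p^{1/2})^2=O_{\mathbb P}(K^{-6})$.*

The proof is in Section A.2. With $K\approx n^{1/7}/\log n$, the density converges at the classical rate $n^{-6/7}$ for three derivatives, up to logarithms. The theorem thus includes flows that fit the density very well.

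Part (i) is a nonlinear, Kullback–Leibler counterpart of the asymptotics for polynomial splines with free knots (Burchard and Hale, 1975; Barrow and Smith, 1978). We borrow the idea of an optimal knot density from that literature. The decisive point here is that $J(\nu)$ is finite for *every* $\nu$. A wrong base is repaired at the full rate $K^{-6}$, so the tails compete with the body only through a constant.

### 3.2 The Failure of joint Training

The body can win this competition completely.

**Theorem 3.3 (Every Limit Occurs).** *For every $\alpha>0$ and every $\beta\in I$, there is a symmetric target with tail index $\alpha$ that satisfies Assumptions 2.1 and 3.1 and has $\mathcal M=\{\beta\}$. For this target, $\hat\nu_n\to\beta$ in probability under (4).*

The true index does play a special role. By Lemma A.1,
$$E_\nu(x):=x^3e_\nu(x)\longrightarrow\Psi(\alpha/\nu)\quad\text{as }|x|\to\infty,\qquad\Psi(\gamma)=-(\gamma+1)(\gamma-1)(\gamma-2).$$
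The limit vanishes at $\nu=\alpha$. It also vanishes at $\nu=\alpha/2$, because the pieces (1) reproduce $x^2$. Whether these two values attract the likelihood depends on how quickly the limit is approached.

**Theorem 3.4 (A Threshold at $2/5$).** *Let Assumptions 2.1 and 3.1 hold, and let $\nu_0\in\{\alpha,\alpha/2\}$ be interior to $I$. Suppose that $e_{\nu_0}$ is $C^1$ with only simple zeros, and that*
$$E_{\nu_0}(x)\sim c_\pm\,\pi(x)^\rho\quad\text{as }x\to\pm\infty,\qquad\rho>0,\quad c_+c_->0 .\tag{6}$$

*(a) If $\rho>2/5$, then $\nu_0$ is a strict local minimizer of $J$.*

*(b) If $1/5<\rho<2/5$, then $\nu_0$ is not a local minimizer of $J$.*

*(c) If $\rho<1/5$, then $J$ is differentiable at $\nu_0$, and*
$$J'(\nu_0)=\tfrac27\int p^{1/7}\,|e_{\nu_0}|^{-5/7}\operatorname{sgn}(e_{\nu_0})\,\partial_\nu e_\nu\big|_{\nu=\nu_0}\,dx .$$

*For $\nu_0=\alpha$, joint training under (4) is therefore inconsistent in case (b). It is also inconsistent in case (c), unless this integral vanishes.*

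For $\nu_0=\alpha$, the exponent $\rho$ is familiar. Suppose that $\pi(x)=c|x|^{-\alpha}(1+c'|x|^{-\tau}+\cdots)$ with $c'\ne0$, $0<\tau<2$ and $\tau\neq1$, and that the expansion can be differentiated four times. Then (6) holds with $\rho=\tau/\alpha$, the absolute value of the usual second-order parameter (de Haan and Ferreira, 2006). Both theorems are proved in Section A.4.

### 3.3 Anchored Tail-Adaptive Flows

One remedy is to freeze $\nu$ at a consistent tail estimate, as in mTAF with fixed degrees of freedom. If $\min J>0$, Theorem 3.2(i) gives its price: the best attainable divergence is asymptotically multiplied by $(J(\alpha)/\min J)^7$. In particular, a better likelihood is no evidence of a better tail index.

Joint training can also be repaired. We call a flow *$k$-anchored* if no knot exceeds, in absolute value, the $k$th largest of the $|\mathbf x^{(i)}|$. The most extreme observations must then be explained by the base, as in the threshold likelihood of Smith (1987).

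**Theorem 3.5 (The critical Anchor).** *Let Assumptions 2.1 and 3.1 and condition (4) hold, and let $\alpha\in I$. Maximize (2) over $k_n$-anchored flows, where $k_n\geq1$ and $k_n/n\to0$.*

*(a) If $k_nK^6/n\to\infty$, then $\hat\nu_n\to\alpha$ in probability.*

*(b) If $k_nK^6/n\to0$, then $\operatorname{dist}(\hat\nu_n,\mathcal M)\to0$ in probability.*

The proof is in Section A.5. The choice $k_n=\lceil n/K\rceil$ always satisfies (a). The classical requirements $k_n\to\infty$ and $k_n/n\to0$ do not suffice, because the same $\nu$ also shapes the body.

### 3.4 Autoregressive and deep Flows

Let $\mathbf x_j=\mu_j(\mathbf x_{<j})+\sigma_j(\mathbf x_{<j})\mathbf u_j$ for $j=1,\dots,D$, with measurable $\mu_j$ and $\sigma_j>0$. Assume that the $\mathbf u_j$ are independent and that their densities satisfy Assumptions 2.1 and 3.1. Denote their functionals (5) by $J_j$.

**Corollary 3.6 (One autoregressive Layer).** *Consider flows $z_j=S_j(x_j;x_{<j})$ with base $\prod_jq_{\nu_j}$, where $S_j(\cdot\,;x_{<j})\in\mathcal S_K$ has arbitrary measurable dependence on $x_{<j}$. The infimum of the divergence from the above target is*
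$$K^{-6}\Big(\sum_{j=1}^D\frac{J_j(\nu_j)^7}{60480}+o(1)\Big),\qquad\text{uniformly on }I^D .$$

*Proof.* By the chain rule, the divergence is a sum of expected conditional divergences. The class $\mathcal S_K$ is invariant under increasing affine changes of its argument. Hence the infimum of the $j$th term is the univariate infimum for $\mathbf u_j$, and Theorem 3.2(i) applies. ∎

At the population level, gTAF with such a layer therefore minimizes each $J_j$ in the limit. A shared parameter minimizes $\sum_jJ_j^7$. Stacking layers does not remove the inconsistency.

**Proposition 3.7 (Every fixed Depth).** *Fix $L\ge1$, $K\ge3$ and $\alpha$ with $\alpha/2\in I$. Let*
$$F(x)=F_{\alpha/2}\big(x+\operatorname{sgn}(x)(|x|-1)_+^2\big),$$
*which has tail index $\alpha$. Maximize the likelihood over $\nu\in I$ and compositions of $L$ splines from $\mathcal S_K$, each obeying (3). Then $\hat f_n\to p$ in Hellinger distance in probability, but $\mathbb P(\hat\nu_n\le\alpha/2+\varepsilon)\to1$ for every $\varepsilon>0$.*

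The proof is in Section A.5.

## 4 Analysis of Examples

The synthetic experiments of Laszkiewicz et al. (2022) use mixtures of two Student laws. We examine two families of this kind analytically. Both satisfy Assumptions 2.1 and 3.1.

**Example 4.1 (A rare heavy Component).** Let $p=(1-\varepsilon)q_\beta+\varepsilon q_\alpha$ with $\alpha<\beta$ and $\beta\in I$. The tail index is $\alpha$ for every $\varepsilon>0$. Nevertheless, $\mathcal M$ shrinks to $\{\beta\}$ as $\varepsilon\to0$. For a small fixed $\varepsilon$, the learned index stays near $\beta$, although the sample contains about $\varepsilon n$ draws from the heavy component.

To see this, note that $\lambda_\pm'$ is a convex combination of the corresponding derivatives for $q_\alpha$ and $q_\beta$. The higher derivatives are polynomials in its weights and in the derivatives for the two components. So Lemma A.1 applies uniformly in $\varepsilon\in[0,1]$. By dominated convergence, $J$ is jointly continuous in $(\varepsilon,\nu)$. At $\varepsilon=0$ it vanishes only at $\beta$ (Section A.4).

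**Example 4.2 (Two shifted Components).** Let $p=\frac12q_\alpha(\cdot-\mu)+\frac12q_\alpha(\cdot+\mu)$, with $\alpha$ interior to $I$. For all sufficiently small $\mu>0$, the true index is a strict local minimizer if $\alpha<5$, and joint training is inconsistent if $5<\alpha<10$.

Indeed, $S_\alpha=x+\frac{\mu^2}2q_\alpha'/q_\alpha+O(\mu^4)$ on compact sets, together with all derivatives. Hence
$$e_\alpha(x)/\mu^2\longrightarrow-12(\alpha+1)\operatorname{Re}\,(x+i\sqrt\alpha)^{-5}\qquad(\mu\to0),$$
and the limit has five zeros, all simple. By the expansion in the proof of Lemma A.1, $S_\alpha(x)/x$ is analytic in $(1/x,\mu)$ near $(0,0)$. It is even in $\mu$ and equals one at $\mu=0$. So $x^5e_\alpha(x)/\mu^2$ is analytic there too, with value $-12(\alpha+1)$ at the origin. For small $\mu$, there are thus no further zeros, and (6) holds with $\rho=2/\alpha$ and $c_+=c_-$. Theorem 3.4 gives the claim.

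## 5 Limitations and Extensions

**Architecture.** The exact limit is proved for one spline layer whose outer knots and outer slopes are learned. Implementations often fix the spline interval, which leaves a fixed portion of each tail to the base. In several dimensions, we only have the population statement of Corollary 3.6. We do not know the limit for deep flows with linear mixing layers.

**Training.** We analyze global maximizers. Gradient methods may stop at local ones, including those suggested by Theorem 3.4(a). We do not treat $K$ beyond (4), the boundary values $\rho\in\{1/5,2/5\}$, or anchors of exact order $n/K^6$.

## 6 Conclusion

For one spline layer and smooth, non-degenerate targets, joint training selects the base from which the target is easiest to approximate. That base minimizes $J$, and its tail index can be unrelated to that of the data. In this setting, the degrees of freedom should be frozen at a consistent tail estimate, or trained with a sufficiently large anchor.

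## A Theory and Proofs

We collect preliminary results in Section A.1 and prove Theorem 3.2 in Section A.2. Section A.3 discusses Assumption 3.1, and the last two sections contain the remaining proofs. Throughout, $\theta=2/7$ and $\zeta(\xi)=\xi(\xi-\frac12)(\xi-1)$, so that $\int_0^1\zeta^2=1/840$.

### A.1 Preliminary theoretical Results

**Lemma A.1 (Tails of $S_\nu$).** *Let $p$ be positive and $C^3$. Suppose that for $t\ge t_0$, both $\lambda=\lambda_\pm$ satisfy $\lambda\ge1$, $\lambda'\ge1/C_0$ and $|\lambda^{(k)}|\le C_0$ for $1\le k\le4$. Put $m_k=x^kS_\nu^{(k)}/S_\nu$. Then, for $|x|\ge e^{t_0}$ and $\nu\in I$,*
$$m_1\ge1/C,\qquad|m_k|\le C\quad(k\le4),\qquad|E_\nu|+|\partial_\nu E_\nu|\le C,$$
*where $C$ depends only on $C_0$ and $I$. Under Assumption 2.1, as $|x|\to\infty$ and uniformly in $\nu$,*
$$m_1\to\alpha/\nu,\qquad E_\nu\to\Psi(\alpha/\nu),\qquad\partial_\nu E_\nu\to\partial_\nu[\Psi(\alpha/\nu)].$$

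*Proof.* By reflection, it suffices to treat $x>0$. Integrating the series for $q_\nu$ at infinity gives $1-F_\nu(z)=c_\nu z^{-\nu}A(\nu,z^{-2})$, with $A$ analytic near $I\times\{0\}$ and $A(\nu,0)=1$. Let $G_\nu(u)=\log F_\nu^{-1}(1-e^{-u})$ for $u\ge1$. By the inverse function theorem, for large $u$,
$$G_\nu(u)=\frac{u+\log c_\nu}{\nu}+\Gamma\big(\nu,(c_\nu e^u)^{-2/\nu}\big),$$
with $\Gamma$ analytic and $\Gamma(\nu,0)=0$. Thus the first four $u$-derivatives of $G_\nu(u)-u/\nu$ tend to zero uniformly in $\nu$, and so do their $\nu$-derivatives. All of them are bounded on $u\ge1$, and $G_\nu'\ge c$ there.

Now $\sigma(t):=\log S_\nu(e^t)=G_\nu(\lambda(t))$. Each $m_k$ is a fixed polynomial in $\sigma',\dots,\sigma^{(k)}$, with $m_1=\sigma'$, and
$$E_\nu=m_4/m_1-2m_2m_3/m_1^2 .$$
The chain rule gives the bounds. Under Assumption 2.1, it also gives $m_k\to\gamma(\gamma-1)\cdots(\gamma-k+1)$ with $\gamma=\alpha/\nu$, together with the $\nu$-derivatives. Substitution yields $\Psi$. ∎

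Under Assumption 2.1, we deduce that, on $\mathbb R$ and uniformly in $\nu$,
$$\langle x\rangle^{k-1}|S_\nu^{(k)}|\le CS_\nu'\quad(k\le4),\qquad\langle x\rangle S_\nu'\le C\langle S_\nu\rangle .\tag{7}$$
On each tail, the substitution $t=\log|x|$ gives $|x|\,p=\lambda'e^{-\lambda}$ and
$$p^{1/7}|e_\nu|^\theta\,|dx|=(\lambda'e^{-\lambda})^{1/7}|E_\nu|^\theta\,dt .\tag{8}$$
Hence $J$ is finite and, by dominated convergence, continuous.

**Lemma A.2 (Interpolation).** *Let $S_0$ be $C^4$ on a bin $[x_0,x_0+h]$, with $S_0'>0$ and $|S_0^{(k)}|\le C_0S_0'$ for $k=2,3,4$. Define $e$ from $S_0$ as in (5). Let $S^*$ be the piece (1) with the same values and slopes as $S_0$ at both ends. For $h\le h_0$,*
$$\Big|\log\frac{S^{*\prime}}{S_0'}+\frac{e(x_0)}6h^3\zeta(\xi)\Big|\le Ch^3\Big(h+\frac{\operatorname{osc}S_0''''}{S_0'(x_0)}\Big),$$
*where the oscillation is over the bin, and $h_0,C$ depend only on $C_0$.*

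*Proof.* Let $G(\xi)$ be $S_0$, rescaled affinely to map $[0,1]$ onto itself. Put $c_k=S_0^{(k)}(x_0)/S_0'(x_0)$. The parameters of $S^*$ are $a=G'(0)-1$ and $b=G'(1)-1$. By Taylor's formula,
$$a=-\tfrac12c_2h+O(h^2),\qquad b=\tfrac12c_2h+O(h^2),\qquad a+b=\tfrac16c_3h^2+O(h^3).$$
The cubic Hermite interpolant of $G$ is $P=\xi+\xi(1-\xi)[a(1-\xi)-b\xi]$, and (1) can be written as
$$g_{a,b}-\xi=\frac{P-\xi}{1+(a+b)\xi(1-\xi)} .$$
Hence, in $C^1[0,1]$,
$$g_{a,b}-P=\tfrac1{12}c_2c_3h^3\xi^2(1-\xi)^2+O(h^4).$$
The function $G-P-\frac1{24}c_4h^3\xi^2(1-\xi)^2$ has double zeros at $0$ and $1$. Its fourth derivative is bounded by the right-hand side of the claim. By Rolle's theorem, so is its $C^1$ norm. Since $(\xi^2(1-\xi)^2)'=4\zeta$, we get $G'-g_{a,b}'=\frac16e(x_0)h^3\zeta$ up to this error. Finally, $S^{*\prime}/S_0'=g_{a,b}'/G'$ and $G'=1+O(h)$. ∎

The next lemma shows that no piece can remove the cubic term of the error.

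**Lemma A.3 (Arbitrary Pieces).** *Fix a compact set $W$. Let $B=[x_0,x_0+h]\subset W$ be a bin of a spline $S$, let $f=f_{S,\nu}$, and put*
$$m=h^3+\sup_B|S-S_\nu|+\frac1h\int_B|f/p-1| .$$
*If $h$ and $m$ are small enough, then $|\log(f/p)|\le Cm$ on $B$. Moreover, some polynomial $P$ of degree at most two satisfies*
$$\Big|\log\frac fp+\frac{e_\nu(x_0)}6(x-x_0)^3-P\Big|\le\epsilon(h)h^3+C(h+m)m\qquad\text{on }B .$$
*Here $\epsilon(h)\to0$ as $h\to0$. The function $\epsilon$ and all constants depend only on $p$, $W$ and $I$.*

*Proof.* The first two derivatives of $\log q_\nu$ are bounded. Since $S'/S_\nu'=(f/p)\,q_\nu(S_\nu)/q_\nu(S)$, the mean of $|S'-S_\nu'|$ over $B$ is $O(m)$.

Let $S^*$ be the interpolant of $S_\nu$, with parameters $a^*,b^*=O(h)$, and let $a,b$ be the parameters of $S$. The mean slopes of $S$ and $S^*$ differ by $O(m)$. With Lemma A.2, we also get $\sup|g_{a,b}-g_{a^*,b^*}|=O(m)$. By (1), $g=g_{a,b}$ satisfies
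$$g-\xi=\xi(1-\xi)\,[a(1-g)-bg].$$
At $\xi=\frac13$ and $\xi=\frac23$, this is a linear system for $(a,b)$ with determinant proportional to $g(\frac13)-g(\frac23)\approx-\frac13$. So $(a,b)$ depends smoothly on these two values of $g$, and $|a-a^*|+|b-b^*|=O(m)$.

The map $(a,b)\mapsto\log g_{a,b}'(\xi)$ is smooth near the origin. Its gradient at the origin consists of the quadratics $(\xi(1-\xi)^2)'$ and $-(\xi^2(1-\xi))'$. Therefore $\log(S'/S^{*\prime})$ is $O(m)$, and it equals a quadratic up to $O((h+m)m)$.

In particular, $S'-S_\nu'=O(m)$ on $B$. Thus $\log[q_\nu(S)/q_\nu(S_\nu)]$ is $O(m)$ and has derivative $O(m)$, so it is constant up to $O(hm)$. Adding these two terms to the expansion of $\log(S^{*\prime}/S_\nu')$ from Lemma A.2 proves the claim. ∎

Neighboring bins are coupled, because the error is continuous at the knots. The following inequality handles the coupling by a term that telescopes. Let $\chi$ denote truncation to $[-\frac17,\frac17]$.

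**Lemma A.4 (Cost of one Bin).** *Every monic cubic $w$ on $[0,H]$ satisfies $\int_0^Hw^2\ge H^7/2800$ and*
$$8400\int_0^Hw^2+60+140\big[\chi(w(H))-\chi(w(0))\big]\ge70H .\tag{9}$$

*Proof.* Write $w(0)=\bar w-d$ and $w(H)=\bar w+d$. Expand $w$ in the Legendre polynomials of $[0,H]$, with coefficients $c_0,\dots,c_3$. Then $c_3=H^3/20$, $\bar w=c_0+c_2$, $d=c_1+c_3$, and $\int w^2=H\sum_kc_k^2/(2k+1)$. Since $c_0^2+c_2^2/5\ge\bar w^2/6$,
$$8400\int_0^Hw^2\ge1400H\bar w^2+2800H\big(d-H^3/20\big)^2+3H^7 .$$
This gives the first claim. Write the bracket in (9) as $2\tilde d$, so that $|\tilde d|\le\frac17$. If $H\le\frac27$, then $60+280\tilde d\ge20\ge70H$, and (9) holds. Now let $H>\frac27$.

Suppose that $\tilde d\ge d$. Minimizing over $d$ gives $2800H(d-H^3/20)^2+280d\ge14H^3-7/H$. The left side of (9) minus the right side is therefore at least
$$3H^7+14H^3-70H+60-\frac7H=\frac{(H-1)^2}H\big(3H^6+6H^5+9H^4+12H^3+29H^2+46H-7\big)\ge0 .$$

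Suppose that $\tilde d<d$. Then $d>0$, $\tilde d\ge0$ and $|\bar w|+d>\frac17$. By symmetry, take $\bar w\ge0$. Then $\chi(w(H))=\frac17$ and $\chi(w(0))\le2\bar w-\frac17$, so $\tilde d\ge\frac17-\bar w$. If $H\le\frac67$, then $60\ge70H$ suffices. Otherwise, we add the two bounds
$$1400H\bar w^2+280\tilde d\ge1200\bar w^2-280\bar w+40>23,$$
$$3H^7-70H+60\ge60-60(10/3)^{1/6}>-15 .\qquad∎$$

### A.2 Proof of the Main Result

For $0<s<1$, put $\varphi_s(t)=(1-t^s)/s+t-1$ and
$$D_s(f)=\int p\,\varphi_s(f/p)=\frac1s\Big(1-\int p^{1-s}f^s\Big).$$
Then $D_s(f)\le\operatorname{KL}(p\,\|\,f)$ and $D_{1/2}(f)=\int(f^{1/2}-p^{1/2})^2$. The function $\varphi_s$ is convex, with $\varphi_s(1)=\varphi_s'(1)=0$ and $\varphi_s''(1)=1-s$. Hence $\varphi_s(t)\ge c\min(|t-1|^2,|t-1|)$. For any nonnegative variable $\mathbf t$, it follows that
$$\mathbb E|\mathbf t-1|\le C\big((\mathbb E\varphi_s(\mathbf t))^{1/2}+\mathbb E\varphi_s(\mathbf t)\big).\tag{10}$$

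**Proposition A.5 (Lower Bound).** *Let Assumptions 2.1 and 3.1 hold. Along any sequence with $K\to\infty$, $\nu_K\to\nu$ and $S\in\mathcal S_K$, the densities $f=f_{S,\nu_K}$ satisfy*
$$\liminf K^6D_s(f)\ge(1-s)\,J(\nu)^7/60480 .$$

*Proof.* We may pass to subsequences, and assume that $J(\nu)>0$ and $D_s(f)=O(K^{-6})$. By (10), the distribution functions $F_{\nu_K}\circ S$ and $F$ differ by $O(K^{-3})$. Hence $S-S_{\nu_K}=O(K^{-3})$ on compact sets.

*Step 1: Localization.* Fix a small $\eta>0$. Choose a finite union $W$ of compact intervals in $\{e_\nu\ne0\}$ that carries all but $\eta$ of the integral $J(\nu)$. Divide $W$ into finitely many intervals $U$ of length at most $h_1$. Here $h_1$ is small, depending on $W$ and $\eta$, and is independent of $K$.

Let $p_U$ and $e_U$ be the values of $p$ and $e_\nu$ at the left end of $U$. Let $N_U$ be the number of bins contained in $U$. Along a subsequence, there are fixed $n_U>0$ with $N_U\le n_UK$ and $\sum_Un_U\le1+\eta$.

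The bins contained in $U$ cover a length $|U|-o(1)$. Otherwise, along a subsequence, a fixed interval $V\subset U$ lies within a single piece of $S$. On $V$ we then have $Q_KS=P_K$, with polynomials of degree at most two. Normalize their joint coefficient vector and pass to the limit. This gives $QS_\nu=P$ on $V$ with $Q\not\equiv0$, which contradicts Assumption 3.1 because $e_\nu\ne0$ on $V$.

*Step 2: One bin.* Fix $U$ and put
$$\ell=\frac{|U|}{n_UK},\qquad w=-\frac{6\log(f/p)}{e_U\,\ell^3}.$$
The function $w$ is continuous. For a bin $B=[x_0,x_1]\subset U$ of length $h=H\ell$, define $\mathcal E_B\geq0$ by
$$\int_Bp\,\varphi_s(f/p)=\frac{(1-s)\,p_U\,e_U^2\,\ell^7}{72\cdot8400}\,\mathcal E_B .$$
We claim that, for large $K$, every such bin satisfies
$$(1+\eta)\mathcal E_B+60+140\big[\chi(w(x_1))-\chi(w(x_0))\big]\ge70H .\tag{11}$$
This is immediate if $H\le\frac27$ or $\mathcal E_B\ge70H$.

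In the remaining case, the mean of $\varphi_s(f/p)$ over $B$ is $O(\ell^6)$. By (10), the quantity in Lemma A.3 obeys $m\le h^3+C_U\ell^3$, with $C_U$ independent of $K$ and $B$. Since $\ell\le\frac72h$ and $\ell\to0$,
$$(h+m)m\le(3h_1+o(1))\,h^3 .$$
Let $\eta_1>0$. For $h_1$ small and $K$ large, Lemma A.3 and the continuity of $(\nu,x)\mapsto e_\nu(x)$ show that $w$ is within $\eta_1H^3$ of a monic cubic in $y=(x-x_0)/\ell$. After a linear correction, we obtain a monic cubic $w_0$ with the same end values as $w$ and $|w-w_0|\le2\eta_1H^3$. By the first claim of Lemma A.4,
$$\|w\|_{L^2[0,H]}\ge\big(1-2\eta_1\sqrt{2800}\big)\,\|w_0\|_{L^2[0,H]} .$$
Also, $|\log(f/p)|\le Cm$ is small, so
$$p\,\varphi_s(f/p)\ge(1-\eta_1)\,\tfrac{1-s}2\,p_U\log^2(f/p)\qquad\text{on }B .$$
For $\eta_1$ small in terms of $\eta$, these bounds give $(1+\eta)\mathcal E_B\ge8400\int_0^Hw_0^2$. Now (9) yields (11).

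*Step 3: Summation.* Sum (11) over the consecutive bins in $U$. The brackets telescope, so
$$(1+\eta)\sum_B\mathcal E_B\ge70\,\frac{|U|-o(1)}\ell-60N_U-40\ge(10-o(1))\,n_UK .$$
With $A_U=p_U^{1/7}|e_U|^{2/7}|U|$, Hölder's inequality then gives
$$\liminf K^6D_s(f)\ge\frac{1-s}{60480(1+\eta)}\sum_U\frac{A_U^7}{n_U^6}\ge\frac{1-s}{60480(1+\eta)^7}\Big(\sum_UA_U\Big)^7 .$$
For small $h_1$, the Riemann sum $\sum_UA_U$ is at least $J(\nu)-2\eta$. Let $\eta\to0$. ∎

**Proposition A.6 (Upper Bound).** *Let Assumption 2.1 hold and let $\eta>0$. Let $K\to\infty$, $\nu_K\to\nu$ and $X\to\infty$, with $X\le K^{7/\alpha}$. There are $S\in\mathcal S_K$ with outer knots $\pm X$, obeying the bounds in (3) with $K^C$ in place of $M$, such that $r=\log(f_{S,\nu_K}/p)$ eventually satisfies*
$$-\int p\,r\le\Big(\frac{J(\nu)^7}{60480}+\eta\Big)K^{-6}+C\bar\pi(X),\qquad\int p\,r^2\le C\big(K^{-6}+\bar\pi(X)\big).$$
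*If $\nu_K\equiv\alpha$, the first term $C\bar\pi(X)$ can be replaced by $o(\bar\pi(X))$.*

*Proof.* For a small $\delta>0$, put
$$\omega=(p\,e_\nu^2)^{1/7}+\delta\langle x\rangle^{-1-\alpha/8},\qquad\Omega=\int\omega=J(\nu)+O(\delta).$$
Divide $[-X,X]$ into $K$ bins of equal $\omega$-mass. Let $S$ match the values and slopes of $S_{\nu_K}$ at the knots, and write $f=f_{S,\nu_K}$. The bins have length at least $c/K$, because $\omega$ is bounded. By (7), $|\log S_{\nu_K}'|\le C\log(2+|x|)$. These two facts give the parameter bounds.

*Inside $[-X,X]$.* An interval of length $\langle x\rangle/2$ with endpoint $x$ has $\omega$-mass at least $c\langle x\rangle^{-\alpha/8}\ge cK^{-7/8}$, which exceeds $\Omega/K$. So the bin containing $x$ has length $h\le\langle x\rangle$. The lower bound on $\omega$ over this bin then gives
$$h/\langle x\rangle\le CK^{-1}\langle x\rangle^{\alpha/8}\le CK^{-1/8}.$$
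Rescale the bin by $\langle x\rangle$ and apply Lemma A.2, using (7). This gives
$$|\log(S'/S_{\nu_K}')|\le C(h/\langle x\rangle)^3,\qquad|S-S_{\nu_K}|\le C\langle S_{\nu_K}\rangle(h/\langle x\rangle)^4 .$$
Since $|(\log q_\nu)'(z)|\le C/\langle z\rangle$, we get $|r|\le CK^{-3}\langle x\rangle^{3\alpha/8}\le CK^{-3/8}$. On compact sets, we have more precisely $Kh\to\Omega/\omega(x)$ and $r=-\frac16e_\nu h^3\zeta(\xi)+o(K^{-3})$, uniformly.

The densities $f$ and $p$ give the same mass to $[-X,X]$, and $p\langle x\rangle^{3\alpha/4}$ is integrable. Averaging $\zeta^2$ over each bin therefore yields
$$-K^6\int_{-X}^Xp\,r=K^6\int_{-X}^Xp\,(e^r-1-r)\longrightarrow\frac{\Omega^6}{2\cdot36\cdot840}\int\frac{p\,e_\nu^2}{\omega^6}\le\frac{\Omega^7}{60480}.$$
For small $\delta$, this is below $J(\nu)^7/60480+\eta$. The same domination gives $\int_{-X}^Xp\,r^2=O(K^{-6})$.

*Outside $[-X,X]$.* Consider $x>X$. We have $r(X)=0$ and $|(\log p)'|\le C/x$. By (7),
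$$|(\log f)'(x)|\le\frac{C\,S'(X)}{S(X)+S'(X)(x-X)}\le\frac Cx .$$
Thus $|r|\le C\log(x/X)$. Conditionally on $\mathbf x>X$, the variable $\log(\mathbf x/X)$ has exponential tails uniformly in $X$, because $\lambda_+'\ge\alpha/2$ eventually. Hence $\int_X^\infty p\,(|r|+r^2)\le C\pi(X)$.

If $\nu_K\equiv\alpha$, then $XS'(X)/S(X)\to1$. Both $f(Xy)/f(X)$ and $p(Xy)/p(X)$ then tend to $y^{-\alpha-1}$, locally uniformly in $y\ge1$. So $r(Xy)\to0$, and uniform integrability gives $o(\pi(X))$. The left tail is treated in the same way. ∎

To pass to samples, we use the standard exponential-moment and union-bound argument for likelihoods (see Barron and Cover, 1991). Put $\Lambda_n(f)=\frac1n\sum_i\log(p/f)(\mathbf x^{(i)})$.

**Lemma A.7 (Uniform Deviation).** *Let $p$ be positive, with $\bar\pi(X)\le X^{-\alpha/2}$ for large $X$. Fix $s\in(0,1)$ and let $K\le n$. With probability tending to one, all flows obeying (3) satisfy*
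$$\Lambda_n(f)\ge D_s(f)-CK(\log n)^2/n .$$
*The same holds for compositions of a fixed number of such splines.*

*Proof.* The parameters range over a compact convex set of dimension $O(K)$. The denominator in (1) is at least $\frac12$, and
$$g_{a,b}'=\frac{(1+a)(1-\xi)^2+2\xi(1-\xi)+(1+b)\xi^2}{(1+(a+b)\xi(1-\xi))^2}\ge M^{-C}.$$
So, for $|x|\le M$, $\log f(x)$ is continuous and piecewise smooth in the parameters, with partial derivatives at most $M^C$. This persists under a fixed number of compositions. Hence there is a net of at most $M^{CK}$ flows such that each $f$ has a net element $f^\circ$ with $|\log(f/f^\circ)|\le1/n$ on $[-M,M]$.

The probability $\bar\pi(M)$ decays faster than any power of $n$. With probability tending to one, all observations lie in $[-M,M]$, and then $|\Lambda_n(f)-\Lambda_n(f^\circ)|\le1/n$. By Hölder's inequality, the complement of $[-M,M]$ contributes at most $\bar\pi(M)^{1-s}$ to $\int p^{1-s}f^s$. Thus $|D_s(f)-D_s(f^\circ)|\le C/n$.

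Finally, $\mathbb E\,e^{-sn\Lambda_n(f^\circ)}=(1-sD_s(f^\circ))^n\le e^{-snD_s(f^\circ)}$. Markov's inequality gives $\mathbb P(\Lambda_n(f^\circ)\le D_s(f^\circ)-t)\le e^{-snt}$. A union bound over the net completes the proof, since $\log M=(\log n)^2$. ∎

*Proof of Theorem 3.2.* Take $X=K^{7/\alpha}$, so that $\bar\pi(X)=K^{-7+o(1)}$. Proposition A.6, and Proposition A.5 with $s\to0$, give the limit in (i) along every sequence $\nu_K\to\nu$. Since $J$ is continuous, the convergence is uniform.

For (ii), let $f^*$ be the flow from Proposition A.6 for some fixed $\nu\in\mathcal M$. It obeys (3) for large $n$. The standard deviation of $\Lambda_n(f^*)$ is $O(K^{-3}n^{-1/2})=o(K^{-6})$, and $\Lambda_n(\hat f_n)\le\Lambda_n(f^*)$. By Lemma A.7 and (4), with probability tending to one,
$$K^6D_s(\hat f_n)\le(\min J)^7/60480+2\eta .\tag{12}$$
The case $s=\frac12$ is the Hellinger bound.

Now let $I_\varepsilon=\{\nu\in I:\operatorname{dist}(\nu,\mathcal M)\ge\varepsilon\}$ be nonempty. By Proposition A.5 and compactness, all flows with $\nu\in I_\varepsilon$ satisfy
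$$K^6D_s(f)\ge(1-s)\big(\min\nolimits_{I_\varepsilon}J\big)^7/60480-o(1),$$
uniformly. For small $s$ and $\eta$, this is incompatible with (12). Hence $\mathbb P(\hat\nu_n\in I_\varepsilon)\to0$. ∎

### A.3 Notes on Assumption 3.1

Some condition of this kind is needed. A single long piece (1) can have $e\ne0$, and yet one bin represents it exactly.

The assumption holds whenever $\mathbb R$ splits into finitely many intervals, on each of which $F$ agrees with the distribution function of some positive real-analytic density on $\mathbb R$. Indeed, suppose that $S_\nu=P/Q$ on an interval, with coprime polynomials of degree at most two. On a subinterval, $S_\nu$ agrees with an analytic increasing bijection $\tilde S$ of $\mathbb R$. Then $Q\tilde S=P$ on all of $\mathbb R$, so $Q$ has no real zero. Since $\tilde S\to\pm\infty$ at $\pm\infty$, we have $\deg P=\deg Q+1$. Thus $Q$ is constant, $P/Q$ is affine, and $e_\nu=0$ on the interval.

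### A.4 Proofs of Theorems 3.3 and 3.4

We use the elementary inequality
$$\big||u+v|^\theta-|u|^\theta\big|\le\min\big(|v|^\theta,\ |v|\,|u|^{\theta-1}\big).\tag{13}$$

*Proof of Theorem 3.3.* Let $e_\nu^0$ be the function (5) for the target $q_\beta$, whose exact map is $S=F_\nu^{-1}\circ F_\beta$. Clearly $e_\beta^0=0$.

For $\nu\ne\beta$, the function $e_\nu^0$ vanishes on no interval. Otherwise it would vanish everywhere, by analyticity. Since $e_\nu^0=S'\,(S'''/S'^2)'$, the ratio $S'''/S'^2$ would be constant. By Lemma A.1, this ratio is $O(1/|xS|)$, so $S'''=0$. An increasing bijection with $S'''=0$ is affine, which forces $\nu=\beta$.

By Lemma A.1 and $\Psi'(1)\ne0$, there is $R$ such that $\partial_\nu e_\nu^0\ne0$ on $[R,2R]$ at $\nu=\beta$. These two facts and compactness give
$$\int_R^{2R}q_\beta^{1/7}|e_\nu^0|^\theta\ge c\,|\nu-\beta|^\theta\qquad\text{for all }\nu\in I .\tag{14}$$

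Now put $\gamma=\alpha/\beta$ and, for a large $A\ge2R$,
$$\psi(y)=\int_0^y\big(1+(|u|-1)_+^4\big)^{(\gamma-1)/4}\,du,\qquad F(x)=F_\beta\big(A\,\psi(x/A)\big).$$
The map $\psi$ is an odd $C^4$ bijection. Each of its three pieces extends to an analytic bijection of $\mathbb R$ with positive derivative. So Assumption 3.1 holds, by Section A.3.

The first derivative of $\log\psi(e^t)$ is positive and tends to $\gamma$, and the next three tend to zero. With $G_\beta$ as in the proof of Lemma A.1,
$$\lambda_\pm(t)=G_\beta^{-1}\big(\log A+\log\psi(e^t/A)\big).$$
Hence Assumption 2.1 holds with index $\beta\gamma=\alpha$. Moreover, Lemma A.1 applies on $t\ge\log A$ with a constant $C_0$ independent of $A$. By (8),
$$\int_{|x|>A}p^{1/7}|e_\nu-e_\beta|^\theta\le C\,\bar\pi(A)^{1/7}\,|\nu-\beta|^\theta .$$
On $[-A,A]$, we have $p=q_\beta$ and $e_\nu=e_\nu^0$. By (13) and (14),
$$J(\nu)-J(\beta)\ge\big(c-C\,\bar\pi(A)^{1/7}\big)\,|\nu-\beta|^\theta .$$
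Since $\bar\pi(A)=2(1-F_\beta(A))\to0$, we have $\mathcal M=\{\beta\}$ for large $A$. ∎

*Proof of Theorem 3.4.* Put $\Delta=\nu-\nu_0$. Choose $R$ such that, for $|x|\ge R$, Lemma A.1 applies and $E_{\nu_0}/(c_\pm\pi^\rho)\in[\frac12,2]$.

On $[-R,R]$, the function $|e_{\nu_0}|^{\theta-1}$ is integrable, because the zeros are simple. By (13) and dominated convergence, this part of $J$ can be differentiated under the integral at $\nu_0$. In particular, it changes by $O(|\Delta|)$.

On either tail, use $v=\pi(x)$ as the variable. By (8), the tail contributes
$$\int_0^{v_0}(\lambda')^{-6/7}\,v^{-6/7}\,|E_\nu|^\theta\,dv .$$
By Lemma A.1, $E_\nu=E_{\nu_0}+\Delta\,Q(v,\Delta)$ with $Q$ bounded. As $(v,\Delta)\to0$, $Q$ tends to $Q_0=\partial_\nu[\Psi(\alpha/\nu)]_{\nu=\nu_0}$. This is nonzero, since $1$ and $2$ are simple zeros of $\Psi$.

If $\rho<1/5$, then (13) bounds the difference quotients by $Cv^{-6/7-5\rho/7}$, which is integrable. This proves (c).

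Let $\rho>1/5$ and put $\kappa=1/(7\rho)$, so that $\theta+\kappa<1$. Substitute $|c_\pm|v^\rho=|Q_0\Delta|\,y$, and divide the change in the integrand by $|\Delta|^{\theta+\kappa}$. By (13), the result is at most $C\min(1,y^{\theta-1})\,y^{\kappa-1}$ in absolute value, which is integrable. Dominated convergence gives, with a constant $C_*>0$,
$$J(\nu_0+\Delta)-J(\nu_0)=\big(C_*\,\mathcal I_\varsigma+o(1)\big)\,|\Delta|^{\theta+\kappa},\qquad\mathcal I_\varsigma=\int_0^\infty\big(|y+\varsigma|^\theta-y^\theta\big)\,y^{\kappa-1}\,dy .$$
Here $\varsigma=\operatorname{sgn}(c_\pm Q_0\Delta)$ is the same for both tails, and the $O(|\Delta|)$ term has been absorbed. Both values of $\varsigma$ occur as the sign of $\Delta$ varies.

Clearly $\mathcal I_{+1}>0$. For $\mathcal I_{-1}$, split the integral at $y=1$. On the unbounded part, substitute $1/y$ and integrate by parts. With $\mathrm B$ the Beta function, we obtain
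$$\begin{aligned}\mathcal I_{-1}&=\mathrm B(\kappa,\theta+1)-\frac1{\theta+\kappa}+\int_0^1\big((1-y)^\theta-1\big)\,y^{-\theta-\kappa-1}\,dy\\&=\frac\theta{\theta+\kappa}\,\big[\mathrm B(\theta,\kappa)-\mathrm B(\theta,1-\theta-\kappa)\big].\end{aligned}$$
Since $\mathrm B(\theta,\cdot)$ is strictly decreasing, $\mathcal I_{-1}$ has the sign of
$$1-\theta-2\kappa=\frac{5\rho-2}{7\rho}.$$
This proves (a) and (b). The last assertion follows from Theorem 3.2(ii), because $\mathcal M$ is closed and does not contain $\alpha$. ∎

### A.5 Proofs of Theorem 3.5 and Proposition 3.7

*Proof of Theorem 3.5.* Put $\pi_n=k_n/n$.

(a) Define $X^-<X^+$ by $\bar\pi(X^-)=2\pi_n$ and $\bar\pi(X^+)=\pi_n/2$. Since $k_n\to\infty$, the anchor lies between them with probability tending to one. Since $K^6\pi_n\to\infty$, eventually $X^-\le K^{7/\alpha}$.

Apply Proposition A.6 with $\nu_K\equiv\alpha$ and $X=X^-$. The resulting flow $f^*$ is admissible with probability tending to one, and
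$$\Lambda_n(f^*)\le o(\pi_n)+O_{\mathbb P}\big((\pi_n/n)^{1/2}\big)=o_{\mathbb P}(\pi_n).$$
By Lemma A.7 and (4), $D_{1/2}(\hat f_n)=o_{\mathbb P}(\pi_n)$.

It remains to prove a deterministic statement. Let $f_n$ be flows with all knots in $[-X^+,X^+]$, with $D_{1/2}(f_n)=o(\pi_n)$ and with degrees of freedom $\nu_n\to\nu$. We show that $\nu=\alpha$.

Write $X=X^+$. Along a subsequence, one tail beyond $X$, say the right one, has mass $\pi(X)\ge\pi_n/4$. We have $Xp(Xy)/\pi(X)\to\alpha y^{-\alpha-1}$ on $[1,2]$. By the Hellinger bound, $Xf_n(Xy)/\pi(X)$ has the same limit almost everywhere along a further subsequence.

Since the flow is affine beyond $X$, the power $-2/(\nu_n+1)$ of the latter function is a quadratic polynomial in $y$ that is positive on $\mathbb R$. Therefore $y^{2(\alpha+1)/(\nu+1)}$ agrees on $[1,2]$ with a polynomial of degree at most two that is nonnegative on $\mathbb R$. The exponent must equal two, so $\nu=\alpha$.

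(b) Define $X'$ by $\bar\pi(X')=(\pi_nK^{-6})^{1/2}$. Then $\bar\pi(X')=o(K^{-6})$ and $n\bar\pi(X')/k_n\to\infty$. With probability tending to one, the anchor exceeds $X'$. The flow from Proposition A.6 with $X=\min(X',K^{7/\alpha})$ is then admissible, and the proof of Theorem 3.2(ii) applies unchanged. ∎

*Proof of Proposition 3.7.* Put $\beta=\alpha/2$ and $X=n^{2/\alpha}$. The pieces (1) with $a+b=0$ include all quadratics with positive slope on the bin. So one spline equals $x+\operatorname{sgn}(x)(|x|-1)_+^2$ on $[-X,X]$. Take the other layers to be the identity, and use the base $q_\beta$. The resulting density $f^*$ equals $p$ on $[-X,X]$ and is admissible for large $n$.

With probability tending to one, all observations lie in $[-X,X]$, and then $\Lambda_n(f^*)=0$. Lemma A.7 gives $D_{1/2}(\hat f_n)\to0$ in probability.

Now take any sequence of such compositions $S_n$, with $\nu_n\to\nu$, whose densities converge to $p$ in Hellinger distance. Then $S_n\to F_\nu^{-1}\circ F_\beta$ uniformly on $[-1,1]$. Each $S_n$ has at most $L(K+1)$ breakpoints and is rational of degree at most $2^L$ between them. Along a subsequence, some fixed subinterval of $[-1,1]$ contains no breakpoint.

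As in Step 1 of Proposition A.5, the limit is rational on that subinterval. By analyticity, $F_\nu^{-1}\circ F_\beta$ is rational on $\mathbb R$. It grows like $|x|^{\beta/\nu}$, so $\beta/\nu$ is a positive integer. Hence $\nu\le\beta=\alpha/2$. ∎
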